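\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Strong Price of Anarchy of Network Creation Games\\ Lies Between $1.53$ and $1.55$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network creation game, each of $n$ players buys edges at price $\alpha$ and also pays her total distance to the other players. The strong price of anarchy compares the worst outcome that no coalition can improve upon with the social optimum. Andelman, Feldman and Mansour bounded it by $2$, and Janus and de Keijzer gave examples approaching $3/2$.

We prove that its supremum over all $n$ and $\alpha$ lies between $4421/2889>1.53$ and $31/20=1.55$. The upper bound holds for every single game. It rests on a structural analysis of strong equilibria for $\alpha>4n/3$, which we show to be trees of a very restricted shape. We also show that, for sufficiently large $\alpha$, strong equilibria can form trees of diameter $\Theta(\log n)$.
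\end{abstract}

\section{Introduction}
Many networks are built by their own users, each of whom weighs the price of a link against the benefit of short connections. The network creation game of \cite{fabrikant} is a standard model of this situation. Its players are the vertices of a graph. A player may buy edges to other players for $\alpha$ each, and her cost is what she spends plus the sum of her distances to everybody else.

Without coordination the outcome can be poor: the cost of a Nash equilibrium may exceed the optimum by an unbounded factor \cite{alimi}. Matters are different for \emph{strong equilibria} \cite{aumann}, where no set of players has a joint deviation that benefits each of its members. These cost at most twice the optimum \cite{andelman}. Janus and de Keijzer \cite{janus} constructed strong equilibria whose ratio to the optimum tends to $3/2$, and asked where in $[3/2,2]$ the worst ratio lies. We locate it up to an additive error of $0.02$.

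\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, improves both bounds. Every strong equilibrium of every network creation game costs at most $31/20$ times the optimum, and there is a sequence of strong equilibria whose ratio tends to $4421/2889=1.5302\ldots$. The exact constant remains open.

The upper bound uses deviations in which a coalition rebuilds the network as a tree of depth two. We show that for $\alpha>4n/3$ all but at most two of the players who own edges welcome such a change, and that these two can be won over by relieving each of one edge. This excludes cycles and gives strong constraints on equilibrium trees. The lower bound comes from a tree of diameter six that is designed to withstand these deviations.

A by-product answers another question of \cite{janus}: for large $\alpha$, strong equilibria can form trees of arbitrarily large diameter. Table~\ref{tab:overview} gives an overview.

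\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Earlier work & This paper\\\hline
Upper bound, all $n$ and $\alpha$ & $2$ \cite{andelman} & $31/20$ (Theorem~\ref{thm:main})\\\hline
Lower bound on the supremum & $3/2$ \cite{janus} & $4421/2889$ (Theorem~\ref{thm:main})\\\hline
Diameter attained by trees, large $\alpha$ & $4$ \cite{janus} & $\Theta(\log n)$ (Proposition~\ref{prop:diam})\\\hline
\end{tabular}
\caption{Bounds on the strong price of anarchy, and diameters of strong equilibria.}\label{tab:overview}
\end{table}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:structure} contains the structural results and the constructions. Section~\ref{sec:spoa} derives the bounds, and Section~\ref{sec:discussion} lists open questions.

\section{Related Literature}\label{sec:related}
The papers closest to ours are \cite{andelman} and \cite{janus}. The idea of testing an equilibrium against a joint deviation to a shallow tree comes from \cite{andelman}. Our lower bound extends the example of \cite{janus}, in which many small stars buy an edge to a root that has leaves of its own.

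For Nash equilibria, much attention has gone to the conjecture that all of them are trees when $\alpha>n$. This was proved for $\alpha\ge 65n$ in \cite{mmm}, for $\alpha>4n-13$ in \cite{bilo}, and for $\alpha>2n$ in \cite{dippel}. We use two results of \cite{mmm} on cycles. The centroid properties in Lemma~\ref{lem:tree}(a),(b) are standard for Nash equilibria; see, e.g., \cite{bilo}. The recent paper \cite{alimi} proves a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ on the ordinary price of anarchy for infinitely many $n$.

Coalitional stability has also been studied in a variant with finite penalties for disconnection \cite{brandes}, and in the bilateral variant, where an edge needs the consent of both endpoints \cite{friedrich}.

\section{Preliminaries}\label{sec:prelim}
There are $n\ge3$ players and an edge price $\alpha>0$. Throughout, $N=n-1$. Player $u$ chooses a set $s_u$ of other players and buys an edge to each of them. The profile $s$ forms an undirected graph $G=G(s)$ with distance function $d$. The \emph{distance cost} of $u$ is $D(u)=\sum_v d(u,v)$, her \emph{cost} is $\alpha|s_u|+D(u)$, and $C(s)$ is the sum of all costs. We call $u$ a \emph{buyer} if $s_u\neq\emptyset$.

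A change of profile is \emph{profitable} if every player who changes her strategy strictly lowers her cost. A \emph{strong equilibrium} is a profile with no profitable change. Its graph is connected, and no edge is bought twice. The \emph{strong price of anarchy} of a game that has a strong equilibrium is the maximum of $C(s)/\mathrm{OPT}$ over its strong equilibria, where $\mathrm{OPT}$ is the minimum social cost. By \cite{fabrikant}, this ratio is at most $4/3$ for $\alpha<2$, even for Nash equilibria, and
\begin{equation}\label{eq:opt}
\mathrm{OPT}=N(\alpha+2N)\qquad\text{for }\alpha\ge2 .
\end{equation}

\paragraph{Graph theory notions.}
The \emph{cyclomatic number} of a connected graph on the players is its number of edges minus $N$. We have $D(u)\ge 2N-\deg(u)$, strictly if some vertex is at distance at least $3$ from $u$. If $uv$ is a bridge with $M$ vertices on the side of $v$, then
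\begin{equation}\label{eq:bridge}
D(v)=D(u)+n-2M .
\end{equation}
A \emph{centroid} of a tree is a vertex that minimizes $D$. By \eqref{eq:bridge}, its removal leaves components with at most $n/2$ vertices each.

A \emph{two-level tree} is a spanning tree in which all vertices are within distance $2$ of a center. Suppose the center has degree $j$. A neighbor of the center who buys $q$ edges, one to the center and $q-1$ to her children, has cost
\begin{equation}\label{eq:two}
(\alpha-2)q+3N+1-j .
\end{equation}
Further edges bought by other players can only lower this cost.

\paragraph{Cycles in Nash equilibria.}
We need the following known facts.
\begin{proposition}[\cite{mmm}]\label{prop:mmm}
If the graph of a Nash equilibrium has a cycle of length at most $10$, then $\alpha<1.3n$. If it has exactly one cycle, then $\alpha<n$.
\end{proposition}
Of the first statement we use only that there are no cycles of length at most $6$ when $\alpha>4n/3$.

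\section{Structural Properties of Strong Equilibria}\label{sec:structure}
We first show that strong equilibria with expensive edges are trees, and we describe these trees. We then construct the equilibria used for the lower bound.

\begin{theorem}\label{thm:tree}
For $\alpha>4n/3$, every strong equilibrium forms a tree.
\end{theorem}
We need two lemmas. In both, $s$ is a strong equilibrium for some $\alpha>4n/3$, and $G$ has \emph{radius at least $3$}: every vertex is at distance at least $3$ from some other vertex.

\begin{lemma}\label{lem:contract}
Every non-buyer is a leaf. So is every player who buys exactly one edge, provided that this edge leads to a non-leaf.
\end{lemma}
\begin{proof}
Such a player $u$ has a neighbor $y$ of degree at least $2$ and buys no edge except possibly $uy$. Suppose $u$ has other neighbors, and let all of them replace $u$ by $y$. Each loses $1$ on $u$. Since there are no short cycles, each gains $1$ on $y$ and $1$ on another neighbor of $y$. No other distance grows, so the change is profitable.
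\end{proof}

The second lemma is our main tool. Informally, two spare edges suffice to flatten the network, and they may come from cycles or from leaves that start to buy.

\begin{lemma}\label{lem:flat}
Let $B$ be the set of buyers, $k=\max_u|s_u|$, and $\mu$ the cyclomatic number of $G$. Let $K$ be a set of non-buyers, and assume that $\mu\ge2$ or $|K|\ge2$. Put $j=\min\{N,\,|B|+|K|+k-2\}$. Then some $\ell\in K$ satisfies $D(\ell)\le\alpha+3N-1-j$.
\end{lemma}
\begin{proof}
Put $\Phi(b)=D(b)+2|s_b|$ and $Q=\{b\in B:\Phi(b)\le 3N+1-j\}$.

\emph{Step 1: $Q$ is a clique, so $|Q|\le2$.} Let $b,b'$ be non-adjacent buyers. We show that $\Phi(b)+\Phi(b')>2(3N+1-j)$. Let $P$ be a shortest path between them, and put $\tau(y)=d(b,y)+d(b',y)$. As there are no short cycles, $\tau(y)\ge4$ for $y\notin P$.

Suppose $j=N$. If $d(b,b')\ge3$, then $\sum_y\tau(y)\ge4n-4$. If $d(b,b')=2$, a vertex at distance at least $3$ from the middle of $P$ has $\tau\ge5$, so $\sum_y\tau(y)\ge4n-5$. In both cases $\Phi(b)+\Phi(b')\ge4n-1>2(2N+1)$.

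Now suppose $j=|B|+|K|+k-2$. Let $z_y$ be the number of non-buyers adjacent to the buyer $y$. By Lemma~\ref{lem:contract} they are leaves, so their $\tau$-value is $\tau(y)+2$. Hence $\Phi(b)+\Phi(b')-2(3N+1-j)=\Delta+2|K|$, where
\[
\Delta=\sum_{y\in B}(\tau(y)-4)(1+z_y)+2|s_b|+2|s_{b'}|+2k .
\]
All vertices of $P$ are buyers, and they pay for the edges of $P$. Thus $\sum_{y\in P}z_y+d(b,b')\le\sum_{y\in P}|s_y|$. If $d(b,b')\ge4$, then $\Delta>0$. If $d(b,b')=3$, then $\Delta\ge|s_b|+|s_{b'}|-1>0$. If $d(b,b')=2$, then
\[
\Delta\ge S-2,\qquad\text{where } S=\sum_{y\in B\setminus P}(\tau(y)-4)\ge0 .
\]
This suffices if $|K|\ge2$. If $\mu\ge2$, take two edges outside a breadth-first search tree rooted at $b$. Their endpoints are buyers at distance at least $3$ from $b$. At least two of these endpoints are not adjacent to $b'$, since there are no $3$- or $4$-cycles. The same holds with $b$ and $b'$ exchanged. Writing $\tau(y)-4=(d(b,y)-2)+(d(b',y)-2)$ for these vertices gives $S\ge4$, so $\Delta>0$.

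\emph{Step 2: at most one member of $Q$ buys a single edge.} Every buyer $b$ has a vertex at distance $3$, and hence a buyer at distance $2$. So $\deg(b)\le\min\{N,|B|+k-2\}\le j$, and
\begin{equation}\label{eq:lowD}
D(b)>2N-j\qquad\text{for all }b\in B .
\end{equation}
Suppose $b,b'\in Q$ each buy a single edge, with $b$ buying $bb'$. Then $b'$ is not a leaf, so $b$ is a leaf by Lemma~\ref{lem:contract}. Thus $\Phi(b)=D(b')+N+1>3N+1-j$, a contradiction.

\emph{Step 3: the deviation.} There are $N+\mu>|B|$ edges, so $k\ge2$. Fix $c$ with $|s_c|=k$. Give each $u\in(B\cup K)\setminus\{c\}$ a budget $q_u$, equal to $|s_u|$ on $B\setminus Q$, to $|s_u|-1$ on $Q$, and to $1$ on $K$. Let $J$ be the set of players with a positive budget. By Steps 1 and 2,
\[
|J|\ge|B|+|K|-2\qquad\text{and}\qquad k+\sum_{u\in J}q_u\ge N+\mu+|K|-2\ge N .
\]
The coalition $J\cup\{c\}$ discards its edges and builds a two-level tree. Every member of $J$ buys an edge to $c$, player $c$ buys edges to $\min\{k,N-|J|\}$ further players, and the remaining players are attached to $J$ within the budgets.

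The center has degree at least $j$, so $c$ gains by \eqref{eq:lowD}. By \eqref{eq:two}, each $u\in J$ now pays at most $(\alpha-2)q_u+3N+1-j$. A buyer $u$ used to pay $(\alpha-2)|s_u|+\Phi(u)$, so she gains if $u\notin Q$. If $u\in Q\cap J$, she gains by \eqref{eq:lowD} and $\alpha>n$. Hence some $\ell\in K$ does not gain, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Suppose $G$ has a cycle. By Proposition~\ref{prop:mmm}, $\mu\ge2$ and all cycles have length at least $7$. An edge outside a breadth-first search tree therefore has both endpoints at depth at least $3$, so the radius is at least $3$. Lemma~\ref{lem:flat} with $K=\emptyset$ gives a contradiction.
\end{proof}

\paragraph{The shape of equilibrium trees.}
Let a strong equilibrium form a tree, and root it at a centroid $r$. For $v\ne r$ let $T_v$ be the subtree of $v$, and put
\[
t_v=\frac{|T_v|-1}{N}<\frac12,\qquad p=\frac{\deg(r)}{N},\qquad p_0=\frac{|s_r|}{N}\le p .
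\]
We call $v\neq r$ \emph{captive} if its parent buys the edge to it, and \emph{free} otherwise. It is \emph{inner} if it has children. An \emph{end} is a captive inner vertex whose children are all leaves. A child of $r$ is \emph{deep} if it has an inner child.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(a)] Every vertex of depth at least $2$ is captive.
\item[(b)] If $v$ is captive and $u$ is a child of $v$, then $t_u\le t_v/2$.
\item[(c)] There are at most two ends.
\item[(d)] Every child $v$ of $r$ satisfies $t_v\le p_0+\sum_{v'}t_{v'}$, where $v'$ ranges over the captive children of $r$ other than $v$.
\item[(e)] If $r$ has two deep children, then every end has at least two children.
\end{enumerate}
\end{lemma}
By (a), every child of $r$ that is deep, or captive and inner, has an end in its subtree. So (c) allows at most two such children, and at most two inner vertices at each depth beyond $1$.
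\begin{proof}
(a) If $v$ buys the edge to its parent $u\ne r$, let it switch to the parent of $u$. It gains $n-|T_u|\ge n/2$ and loses $|T_u|-|T_v|<n/2$.

(b) By switching from $v$ to $u$, the parent of $v$ gains $|T_u|$ and loses $|T_v|-|T_u|$. So $2|T_u|\le|T_v|$.

(c) Let $h$ be an end with parent $u$ and a child $\ell$. To \emph{flip} $h$, let $u$ replace $h$ by $\ell$, and let $h$ replace $\ell$ by $u$. This moves $\ell$ up one level. If three ends are flipped, their parents gain $3$, and each of the three ends gains $2-1$.

(d) Let $R$ consist of $r$ and the subtrees $T_{v'}$. It suffices to show $|T_v|\le|R|$. If $r$ has no free child other than $v$, this follows from $|T_v|\le n/2$. Otherwise let all these free children switch from $r$ to $v$. Each gains $|T_v|-|R|$.

(e) Let $h,h'$ be the ends and $u,u'$ their parents. Suppose $\ell$ is the only child of $h$. Flip $h'$, let $u$ replace $h$ by $\ell$, and let $h$ replace $\ell$ by the parent of $u$. Then $u$ and $h'$ gain $1$, $u'$ gains $3$, and $h$ gains $n+1-2|T_u|>0$.
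\end{proof}

By (a) and (b), these trees have diameter $O(\log n)$. This order is attained.

\begin{proposition}\label{prop:diam}
For every $m\ge1$ there is an $n=O(m^24^m)$ such that, for $\alpha\ge(m+2)n$, some strong equilibrium forms a tree of diameter $m+2$.
\end{proposition}
\begin{proof}
Take a path $h_0,\dots,h_m$ in which $h_{i-1}$ buys the edge to $h_i$. Let $h_i$ also buy edges to $w_i=20m^24^{m-i}$ leaves. Consider a profitable change. All distance costs are below $\alpha$, so nobody buys more edges than before. The new graph is therefore a tree in which everybody buys as many edges as before. At most $2m$ of its edges do not lead to a non-buyer of degree one.

Suppose $k$ is the least index such that $h_{k-1}$ and $h_k$ are no longer adjacent. Then $h_{k-1}$ has changed her strategy. Her distances to $h_0,\dots,h_{k-1}$ are as before, the one to $h_k$ has grown, and the one to $h_{k+i}$ has dropped by at most $i$. So she loses at least
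\[
w_k\Bigl(1-\sum_{i\ge1}i4^{-i}\Bigr)-2m(m+2)-m^2\ge\tfrac59w_k-7m^2>0 .
\]
Hence the path is intact. Each path edge with a new buyer shifts one leaf by one step towards $h_0$, so the new buyer of the last such edge loses. If there is no such edge, no buyer's cost changes.
\end{proof}

\paragraph{An expensive strong equilibrium.}
We turn to the construction behind our lower bound.

\begin{example}\label{exa}
Let $x$ be a large integer and $U=x^{13}$. The \emph{hubs} are a root $r$, five \emph{heavy} hubs $a_1,a_2,b_1,b_2,g$, and $16x^6$ \emph{light} hubs. The root and the heavy hubs are called \emph{big}. The root buys edges to $a_1$ and $b_1$, who buy edges to $a_2$ and $b_2$, respectively. Hub $g$ and the light hubs each buy an edge to $r$. Finally, every hub $b$ buys edges to $w(b)$ leaves of its own. The \emph{weight} $w(b)$ is $x^7$ for a light hub, and
\[
w(r)=U+x^{11},\quad w(b_2)=2U,\quad w(a_2)=2U+x^{10},\quad w(a_1)=w(b_1)=w(g)=2U+2x^{10}.
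\]
Thus $n=27U+O(x^{11})$. We set $\alpha=53U+x^{12}$.
\end{example}

By \eqref{eq:bridge}, the weights and distance costs are the following multiples of $U$, up to $O(x^{11})$.
\begin{equation}\label{eq:costs}
\begin{array}{l|ccccc}
 & r & a_1,b_1 & a_2,b_2 & g & \text{light}\\\hline
\text{total weight} & 1&4&4&2&16\\
\text{distance cost of a hub} & 57&76&99&80&84\\
\text{distance cost of its leaves} & 84&103&126&107&111
\end{array}
\end{equation}

\begin{theorem}\label{thm:example}
For all sufficiently large $x$, the profile of Example~\ref{exa} is a strong equilibrium.
\end{theorem}

Suppose a profitable change leads to a graph $G'$, with distances $d'$ and distance costs $D'$. We keep the names ``hub'' and ``leaf'' for the players. From now on, degrees and adjacency refer to $G'$. Let $Z$ be the set of leaves that now buy an edge. The proof has three parts:
\begin{itemize}
\item We show by counting edges that $Z$ is small.
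\item We show that $Z$ is empty, because $r$, $a_1$ and $b_1$ cannot all be satisfied otherwise.
\item We show that the hubs cannot profitably rearrange the tree on their own.
\end{itemize}
Call a hub a \emph{saver} if it buys fewer edges than before. Let $\beta$ be the number of savers and $\mu'$ the cyclomatic number of $G'$.

\begin{lemma}\label{lem:few}
No hub buys more edges than before, and $\mu'+\beta\le|Z|=O(x)$. Every $z\in Z$ buys one edge and is adjacent to at least five big hubs or to at least $x^5/2$ light hubs.
\end{lemma}
\begin{proof}
Since $126-27<2\cdot53$, nobody buys two more edges than before. So $G'$ has at most $2n$ edges. For $z\in Z$, let $\rho(z)$ be the number of leaves outside $Z$ to which some hub adjacent to $z$ buys an edge. At most $|Z|+\rho(z)+\deg(z)+O(x^6)$ vertices are within distance $2$ of $z$. Hence $D'(z)\ge3n-|Z|-\rho(z)-2\deg(z)-O(x^6)$. As $z$ gains, \eqref{eq:costs} gives
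\begin{equation}\label{eq:reach}
|Z|+\rho(z)+2\deg(z)\ge\theta_zU+x^{12}-O(x^{11}).
\end{equation}
Here $\theta_z=8$ for leaves of $a_2$ and $b_2$, $\theta_z=23$ for leaves of light hubs, and $\theta_z=27$ for all others.

Only $O(x^{11})$ vertices have degree above $x^2$. Since $|Z|+\rho(z)\le n$, they include all $z\in Z$ with $\theta_z=27$. Let $Z_0$ consist of the $z\in Z$ with $\theta_z=23$ and degree at most $x^2$. Then $|Z|\le|Z_0|+4U+O(x^{11})$ and $|Z_0|\le16U$. So each $z\in Z_0$ has $\rho(z)\ge3U$, to which light hubs contribute $O(x^9)$. It is therefore adjacent to two big hubs, at least one of which pays for the edge. Consequently the big hubs buy at most $11U-|Z_0|+O(x^{11})$ edges to leaves outside $Z$. This gives $|Z|+\rho(z)\le15U+O(x^{11})$ for $z\in Z_0$, contrary to \eqref{eq:reach}. Thus $Z_0=\emptyset$ and $|Z|\le4U+O(x^{11})$.

Every hub now has degree at most $6U+o(U)$, and so distance cost at least $48U-o(U)$. As $48+53>99$, no hub buys an extra edge. There are thus at most $N+|Z|$ purchases, and $\mu'+\beta\le|Z|$.

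Set aside one purchase leading to each leaf outside $Z$. At most $2|Z|+O(x^6)$ purchases remain, and they include all edges between $Z$ and the hubs. By \eqref{eq:reach}, a member of $Z$ with at most two hub neighbors has degree at least $x^{12}/3$, so there are $O(x)$ of them. Hence $3(|Z|-O(x))\le2|Z|+O(x^6)$, that is, $|Z|=O(x^6)$.

Now every $z\in Z$ has degree $O(x^6)$, and \eqref{eq:reach} gives $\rho(z)\ge8U+x^{12}-O(x^{11})$. So $z$ has five big neighbors or $x^5/2$ light ones. Only $O(x)$ members are of the second kind, as there are $O(x^6)$ edges between $Z$ and the hubs. If $i$ members are of the first kind, their edges to the six big hubs show that
\begin{equation}\label{eq:five}
4i-5\le\mu'\le|Z| .
\end{equation}
It follows that $|Z|=O(x)$.
\end{proof}

The count in this proof also shows that all but $O(x^6)$ purchases lead to a leaf of degree one outside $Z$, and that the hubs together save at most $|Z|$ edges. So every hub $b$ has $w(b)$ neighbors of degree one, up to a total error of $O(x^6)$. For every vertex $v$ we obtain
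\begin{equation}\label{eq:excess}
D'(v)\ge2n+e(v)-O(x^6),\qquad\text{where } e(v)=\sum_{\text{hubs }b}w(b)\bigl(\min\{d'(v,b),3\}-1\bigr).
\end{equation}
Call $v$ \emph{low} if $D'(v)\le D(r)+x^{11}/2$. Since $D(r)=2n+w(a_2)+w(b_2)-w(r)+O(x^6)$, every low vertex has $e(v)<3U$. Let $\Gamma(v)$ be the weight of the big hubs adjacent to $v$, minus the weight of all hubs at distance at least $3$ from $v$.

\begin{lemma}\label{lem:low}
\begin{enumerate}
\item[(a)] A vertex $v\ne r$ with at least $x^3/2$ light neighbors is low.
\item[(b)] Suppose $a_1$ is neither low nor a saver. If $a_1$ has changed its strategy, then $\Gamma(a_1)>w(r)$. In any case, $a_1$ has a heavy neighbor.
\item[(c)] Suppose $b_1$ is neither low nor a saver. If $b_1$ has changed its strategy, then $\Gamma(b_1)>0$. In any case, $b_1$ has a heavy neighbor or is within distance $2$ of all heavy hubs.
\end{enumerate}
\end{lemma}
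\begin{proof}
(a) At most $2\mu'=O(x)$ edges at $v$ are not bridges, and there are $O(x)$ savers. So $v$ has a bridge to a light non-saver $f$ whose side avoids $r$ and has $O(n/x^3)=O(x^{10})$ vertices. This hub has changed its strategy, so $D'(f)<D(f)\le D(r)+n$. By \eqref{eq:bridge}, $D'(v)\le D(r)+O(x^{10})$.

(b),(c) Let $v\in\{a_1,b_1\}$. By (a), its light neighbors weigh less than $x^{10}/2$, and \eqref{eq:excess} gives
\[
D'(v)\ge3n-2w(v)-\Gamma(v)-x^{10}/2-O(x^6).
\]
Originally $D(v)=3n-2w(v)-w(r)\mp x^{10}+O(x^6)$, with the minus sign for $a_1$. This proves the bounds on $\Gamma$. The remaining claims follow from these bounds if $v$ has changed its strategy, and are trivial otherwise.
\end{proof}

\begin{lemma}\label{lem:empty}
The set $Z$ is empty.
\end{lemma}
\begin{proof}
A member $z\in Z$ with $x^5/2$ light neighbors is low, so $e(z)<3U$. Any two big hubs weigh more than $3U$ together. So every member of $Z$ has at least five big neighbors, and \eqref{eq:five} gives $|Z|\le1$.

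Suppose $Z=\{z\}$, so that $\mu'+\beta\le1$. A big hub $v$ with three big neighbors would create two independent cycles. So $v$ has at most two, which gives $e(v)\ge3U+x^{11}-O(x^{10})$. Hence no big hub is low.

In particular, $r$ is a saver or has kept its strategy. In the first case $G'$ is a tree. In the second case it has a cycle through $r$, namely $z,a_1,r,b_1$ if all heavy hubs are adjacent to $z$, and otherwise a triangle on $z$, $r$ and one of $a_1,b_1$. There is no further cycle and no further saver. So Lemma~\ref{lem:low}(b),(c) apply, and $a_1$ lies on an edge between two heavy hubs.

These two hubs cannot both be adjacent to $z$. So one of them, $h$, is the only big hub not adjacent to $z$. Call the other $h'$. No cycle contains $h$, and no two heavy neighbors of $z$ are adjacent. Therefore the three remaining heavy hubs are at distance $3$ from $h$ and have no heavy neighbor. By Lemma~\ref{lem:low}(c), $b_1$ is not among them. So $\{h,h'\}=\{a_1,b_1\}$. But then $h$ has changed its strategy and $\Gamma(h)\le3U-6U+o(U)<0$, a contradiction.
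\end{proof}

Thus $G'$ is a tree in which everybody buys as many edges as before.

\begin{lemma}\label{lem:root}
The root $r$ is the only centroid of $G'$, and neither $a_1$ nor $b_1$ is low.
\end{lemma}
\begin{proof}
Distinct vertices $v,v'$ have at most one common neighbor. So $d'(v,b)+d'(v',b)\ge3$ for all but three light hubs $b$. This sum is at least $2$ for big hubs other than $v,v'$, and at least $1$ for $v,v'$. By \eqref{eq:excess}, $D'(v)+D'(v')\ge(54+48+18)U-o(U)$. As $120>2\cdot57$, at most one vertex is low. So it suffices to prove the first claim.

Let $c\ne r$ be a centroid. If $r$ had changed its strategy, both $r$ and $c$ would be low. So $a_1,r,b_1$ is still a path. The component of $G'-c$ containing $r$ has at most $n/2$ vertices, so $\Omega(x^6)$ light hubs $f$ have changed their strategy. Each has $D'(f)<D(r)+n<4n$, and hence $d'(c,f)\le(D'(c)+D'(f))/n<8$. Root $G'$ at $c$. Then $\Omega(x^6)$ of these hubs have the same depth, and one of them has a subtree with $O(x^7)$ vertices. By \eqref{eq:bridge} its parent is low. Hence $c$ is low, and $e(c)<3U$.

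If $d'(c,r)\ge2$, then $r$ and one of $a_1,b_1$ contribute at least $5U+x^{11}$ to $e(c)$, while $c$ contributes at least $-2U-2x^{10}$. This is impossible, so $c$ is adjacent to $r$. Choose $v\in\{a_1,b_1\}\setminus\{c\}$, which is at distance $2$ from $c$ and is not low. Together, $v$ and $c$ contribute at least $0$ to $e(c)$. So the light neighbors of $c$ weigh at least $13U-o(U)$, which gives $\Gamma(v)<0$. By Lemma~\ref{lem:low}, $v$ has kept its strategy. The heavy hub to which it buys an edge is then at distance $3$ from $c$, so $e(c)\ge4U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Root $G'$ at $r$. By Lemma~\ref{lem:low}, $a_1$ has a heavy neighbor. So has $b_1$, because two adjacent vertices of a tree cannot both be at distance exactly $2$ from $b_1$.

We claim that $a_1$ and $b_1$ have depth $1$, so that each has a heavy child. This is clear if $r$ has kept its strategy. Otherwise $D'(r)<D(r)$, and \eqref{eq:excess} yields
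\begin{equation}\label{eq:rgain}
e(r)+w(r)\le w(a_2)+w(b_2)+O(x^6).
\end{equation}
The light neighbors of $r$ then weigh at least $12U-o(U)$. If $a_1$ and $b_1$ were adjacent, the lower one would have $\Gamma<0$ and would thus have kept its strategy. With its heavy child it would contribute at least $6U$ to the left side of \eqref{eq:rgain}, which is too much. So $a_1$ and $b_1$ lie on two different edges between heavy hubs. By \eqref{eq:rgain}, the lower endpoints of these edges are $a_2$ and $b_2$, at depth $2$. The claim follows.

Next, suppose that $g$ or a light hub has depth at least $2$, and let $f$ be a deepest such hub. It has changed its strategy. Let $M\le n/2$ be the size of the component of $G'-r$ containing $f$. A heavy child of $a_1$ or $b_1$ lies in another component. So the subtree of $f$ has at most $4U+o(U)$ vertices, and the hubs of depth at least $2$ weigh at least $M-o(U)$. The latter gives $D'(r)\ge D(r)+M-4U-o(U)$. By \eqref{eq:bridge},
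\[
D'(f)\ge D'(r)+(n-2M)+(n-8U)-o(U)\ge D(r)+n+\tfrac32U-o(U)>D(f),
\]
a contradiction. So the heavy children of $a_1$ and $b_1$ are $a_2$ and $b_2$. If $b_2$ were the child of $a_1$, then $\Gamma(a_1)<w(r)$, contrary to Lemma~\ref{lem:low}(b). Hence the hubs induce the same tree as before.

Each edge of this tree that has changed hands shifts one leaf from its new buyer to its old buyer. Let there be $i$ such edges on the path $r,a_1,a_2$, $i'$ on the path $r,b_1,b_2$, and $l$ elsewhere. If $i\ge1$, the new buyer of the lowest of the $i$ edges sees its distance cost grow by $i+l-i'$, so $i<i'$. Likewise $i'\ge1$ implies $i'<i$. Thus $i=i'=0$. If $l\ge1$, then $r$ has changed its strategy and loses $l$. If $l=0$, no hub's cost changes. So the change is not profitable.
\end{proof}

\section{Bounds on the Strong Price of Anarchy}\label{sec:spoa}
We can now state the main result.

\begin{theorem}\label{thm:main}
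For all $n\ge3$ and $\alpha>0$, every strong equilibrium $s$ satisfies $C(s)\le\frac{31}{20}\mathrm{OPT}$. There is a sequence of games and strong equilibria for which $C(s)/\mathrm{OPT}$ tends to $\frac{4421}{2889}>1.53$.
\end{theorem}

The first lemma will cover $2\le\alpha\le4n/3$. The others deal with the trees that arise for larger $\alpha$.

\begin{lemma}\label{lem:general}
For $\alpha\ge2$, every strong equilibrium satisfies $C(s)\le2\alpha N+\frac12(5N^2-3N)+1$.
\end{lemma}
\begin{proof}
Number the players so that their costs satisfy $c_1\ge\dots\ge c_n$. Then $c_n\le\alpha+2N-1$, since otherwise everybody prefers a star paid for by its leaves. Put $\theta_i=\alpha+3N-1-i$. We claim that
\[
\sum_{i\le N}c_i\le\sum_{i\le N}\theta_i+(\alpha-2)(N-1).
\]
Adding the bound on $c_n$ then proves the lemma.

The claim is clear if $c_i\le\theta_i$ for all $i\le N$. Otherwise let $j\le N$ be the largest index with $c_j>\theta_j$. Players $1,\dots,j$ can build a two-level tree in which they are the neighbors of the center $n$. By \eqref{eq:two}, a member with $e$ children pays at most $\theta_j+(\alpha-2)e$. For $\alpha=2$ this is profitable, so $\alpha>2$.

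For $i\le j$, let $e_i\ge0$ be the largest integer with $\theta_j+(\alpha-2)e_i<c_i$. The deviation can be made profitable if $\sum_ie_i\ge N-j$, so $\sum_ie_i\le N-j-1$. Finally, $c_i\le\theta_i+(\alpha-2)(e_i+1)$ for $i\le j$, and $c_i\le\theta_i$ for $j<i\le N$. Summing proves the claim.
\end{proof}

From now on let $\alpha>4n/3$, so that $G$ is a tree, and use the notation of Lemma~\ref{lem:tree}. Put $\eta=2-\alpha/N<2/3$ and $\varphi(t)=t(1-t)$, and let
\[
Y=\sum_{\mathrm{depth}(v)\ge2}t_v,\qquad
X=\sum_{\mathrm{depth}(v)\ge2}\varphi(t_v)-\sum_{\mathrm{depth}(v)=1}t_v^2-p .
\]
The values $t_v$ at depth $1$ sum to $1-p$. The total distance cost is therefore
\[
2\sum_{v\ne r}|T_v|(n-|T_v|)\le2N^2\Bigl(1+\sum_{v\ne r}\varphi(t_v)\Bigr)=(4+2X)N^2 .
\]
By \eqref{eq:opt}, $C(s)/\mathrm{OPT}\le(6-\eta+2X)/(4-\eta)$. So it suffices to prove
\begin{equation}\label{eq:goal}
W:=40X+11\eta\le4 .
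\end{equation}

We often use that $\varphi$ is concave and increasing on $[0,\frac12]$, and that $bt-ct^2\le b^2/(4c)$ for $c>0$. We also need the following fact about numbers $u_1,\dots,u_l\ge0$, with $u_{l+1}=0$, and $\varepsilon\ge0$:
\begin{equation}\label{eq:squares}
\text{if }\ 2u_j+\sum_{i<j}u_i\ge\varepsilon\ \text{ for all }j\le l+1,\ \text{ then }\ \sum_ju_j^2\ge\frac{\varepsilon^2}4 .
\end{equation}
Indeed, $2\sum_ju_j^2\ge\sum_ju_j\max\{0,\varepsilon-\sum_{i<j}u_i\}\ge\int_0^\varepsilon(\varepsilon-t)\,dt$.

In the present notation, Lemma~\ref{lem:flat} reads as follows.

\begin{lemma}\label{lem:eta}
Suppose $r$ has a deep child and another inner child. Let $K$ be a set of at least two leaves of depth at least $2$, and let $\ell\in K$ minimize $D$. Let $m+1$ be the depth of $\ell$, and let $\sigma$ be the sum of $t_v$ over its inner ancestors. If $N\lambda\le k=\max_u|s_u|$ and $m+|K|+N\lambda\le N$, then
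\[
\eta\le2-m+p-Y+2\sigma-|K|/N-\lambda .
\]
\end{lemma}
\begin{proof}
The diameter is at least $5$, so the radius is at least $3$. All inner vertices are buyers, and so is $r$ by Lemma~\ref{lem:tree}(d). Hence there are at least $m+2$ buyers, and $j\ge m+|K|+N\lambda$ in Lemma~\ref{lem:flat}. Now substitute $D(r)=N(2-p+Y)$ and $D(\ell)=D(r)+(m+1)(N-1)-2N\sigma$.
\end{proof}

We prove \eqref{eq:goal} according to the number of deep children, which is at most two.

\begin{lemma}\label{lem:zero}
If $r$ has no deep child, then $W\le4$.
\end{lemma}
\begin{proof}
Let $u_1\ge\dots\ge u_l$ be the $t$-values of the inner children of $r$. If the leaves below children $j,\dots,l$ all buy an edge to $r$, each lowers its distance cost by at least $N(1+\sum_{i\ge j}u_i-2u_j)$. This quantity is at most $\alpha$, so $2u_j+\sum_{i<j}u_i\ge\varepsilon:=\max\{0,\eta-p\}$. The same holds for $j=l+1$, since $\eta<1$. By \eqref{eq:squares}, $W\le11\varepsilon-10\varepsilon^2<4$.
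\end{proof}

\begin{lemma}\label{lem:one}
If $r$ has exactly one deep child, then $W\le4$.
\end{lemma}
\begin{proof}
Let $v$ be this child, $t=t_v$, and let $m+1\ge3$ be the depth of the tree. A deepest leaf does not want to buy an edge to $r$, so
\begin{equation}\label{eq:simple}
\eta\le2-m(1-t).
\end{equation}
There is at most one captive inner child $v'\neq v$ of $r$. Put $t'=t_{v'}$, or $t'=0$ if there is none. Lemma~\ref{lem:tree}(d) gives $t\le p+t'$, and also $t'\le p$ if $v$ is free. As $t,t'<1/2$, it follows that
\begin{equation}\label{eq:anchor}
p+t'^2\ge t^2,\qquad\text{and}\qquad p+t'^2\ge t/2+t^2/4\ \text{ if $v$ is free.}
\end{equation}
If $T_v$ contains two ends, then $t'=0$ and $p\ge t$. Let $H_i$ be the sum of $\varphi(t_u)$ over the vertices $u$ of depth $i$, so that $X\le\sum_{i\ge2}H_i-t^2-t'^2-p$.

\emph{Suppose $m\ge3$.} Lemma~\ref{lem:tree} and \eqref{eq:anchor} give the following bounds.
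\[
\begin{array}{l|c|c}
\text{shape of }T_v & H_2+H_3\le & p+t'^2\ge\\\hline
\text{one end, $v$ captive} & \varphi(t/2)+\varphi(t/4) & t^2\\
\text{one end, $v$ free} & \varphi(t)+\varphi(t/2) & t/2+t^2/4\\
\text{two ends, one inner child of $v$} & \varphi(t)+2\varphi(t/2) & t\\
\text{two ends, two inner children of $v$} & 2\varphi(t/2)+2\varphi(t/4) & t
\end{array}
\]
In every row, $H_2+H_3-t^2-t'^2-p\le t-\frac52t^2$. Moreover $H_4\le2\varphi(t/4)$, and $H_i\le1/8$ for $i\ge5$. By \eqref{eq:simple}, $W\le73t-100t^2-11<4$ for $m=3$, and $W\le104t-105t^2-22<4$ for $m=4$. Each further level changes this bound by at most $5-11(1-t)<0$.

\emph{Suppose $m=2$.} If $t'=0$, then $p\ge t$ and $H_2\le t-t^2/2$, so $X\le-\frac32t^2$. If $t'>0$, then $T_v$ has a single end $h$. If $h$ has only one child, then $H_2\le1/N\le p/2$, and \eqref{eq:anchor} again gives $X\le-\frac32t^2$. In these cases \eqref{eq:simple} yields $W\le22t-60t^2<4$.

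Otherwise put $y=t_h$. Apply Lemma~\ref{lem:eta} to the children of $h$ with $\lambda=\max\{t',y\}$. This is allowed, since $2+|K|\le n/2$ and $N\lambda\le n/2-1$. We get $\eta\le p+2t-\lambda$, and so
\[
W\le40\varphi(y)-40t^2+22t-29p-40t'^2-11\lambda .
\]
If $v$ is captive, then $y\le t/2$ and $29p+40t'^2+11t'\ge11t+18t^2$. Hence $W\le31t-68t^2<4$. If $v$ is free, then $\lambda\ge y$, \eqref{eq:anchor} and $y\le t$ give
\[
W\le29y-40y^2+7.5t-47.25t^2\le(17y-40y^2)+(19.5t-47.25t^2)<4 .\qedhere
\]
\end{proof}

It remains to treat two deep children $v,v'$. Each has exactly one end in its subtree, and all other captive children of $r$ are leaves. The inner vertices of $T_v$ form a path with $t$-values $t=t_1\ge\dots\ge t_m$, where $m\ge2$. Define $t'=t'_1,\dots,t'_{m'}$ for $v'$ in the same way.

\begin{lemma}\label{lem:twoA}
If $r$ has two deep children, then $W\le4$, except possibly when both are captive and $m=m'=2$.
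\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tree}(e), we can apply Lemma~\ref{lem:eta} to the children of either end. We may take $\lambda=k/N$, because $m+|K|\le|T_v|$ and $|T_v|+k\le N$, and likewise for $v'$. To see the last inequality, note that a player in $T_v$ buys at most $|T_v|-1\le n/2-1$ edges, and that any other player buys at most $N-|T_v|$. Averaging the two resulting bounds on $\eta$ gives
\begin{equation}\label{eq:avg}
W-4\le F+F'-29p-11\lambda,\qquad F=40\sum_{i=2}^m\varphi(t_i)-40t^2+11t-5.5t_m-5.5m+9,
\end{equation}
with $F'$ defined in the same way for $v'$.

For $i\ge4$ we have $t_{i-1}\le1/4$ and $t_i\le1/8$. So adding level $i$ changes $F$ by $34.5t_i-40t_i^2+5.5t_{i-1}-5.5<0$. With Lemma~\ref{lem:tree}(b) we obtain these upper bounds on $F$:
\[
\begin{array}{l|c|c}
 & m=2 & m\ge3\\\hline
v\text{ captive} & 28.25t-50t^2-2 & 39.625t-52.5t^2-7.5\\
v\text{ free} & 51t-80t^2-2 & 68.25t-90t^2-7.5
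\end{array}
\]

Next we bound $29p+11\lambda$ from below by a linear form $\gamma t+\gamma't'$, using Lemma~\ref{lem:tree}(d) and $p,\lambda\ge p_0$. If both children are captive, then $p\ge t-t'$ and $\lambda\ge t_1-t_2\ge t/2$. If exactly one is captive, then $3p_0\ge t+t'$. If both are free, then $2p_0\ge t+t'$. For $m\ge3$ and arbitrary $m'$, maximizing the quadratics gives:
\[
\begin{array}{ll|cc|cc}
v & v' & \gamma & \gamma' & F-\gamma t\le & F'-\gamma't'\le\\\hline
\text{captive} & \text{captive} & 61/8 & -17/8 & -2.62 & 2.62\\
\text{free} & \text{captive} & 40/3 & 40/3 & 0.88 & -0.88\\
\text{captive} & \text{free} & 40/3 & 40/3 & -4.20 & 2.44\\
\text{free} & \text{free} & 20 & 20 & -1.03 & 1.01
\end{array}
\]
So $W\le4$ if $m\ge3$, and by symmetry if $m'\ge3$.

Let $m=m'=2$, and write $y=t_2$ and $y'=t_2'$. If $v$ is free and $v'$ is captive, use $29p+11\lambda\ge\frac{29}3(t+t')+11y$ in \eqref{eq:avg}. We have $F'-\frac{29}3t'<0$ and, as $y\le t$,
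\[
F-\tfrac{29}3t-11y\le(12.5y-40y^2)+(12.5t-40t^2)-2<0 .
\]
If both are free, apply Lemma~\ref{lem:eta} to the children of both ends together, with $\lambda=p_0$. By symmetry we may assume $\ell\in T_v$, so $\eta\le p+2t-2y'-p_0$. Using $p\ge p_0\ge t\ge y$ and $t'\ge y'$, we get $W\le(22t-80t^2)+(18y'-80y'^2)<4$.
\end{proof}

The last case has the shape of Example~\ref{exa}. It needs one more deviation, in which a leaf takes over the role of the root.

\begin{lemma}\label{lem:twoB}
If $r$ has two captive deep children and $m=m'=2$, then $W\le4$.
\end{lemma}
\begin{proof}
Let $h,h'$ be the ends below $v,v'$, and put $y=t_h$ and $y'=t_{h'}$. By Lemma~\ref{lem:tree},
\begin{equation}\label{eq:cc}
t\ge2y,\qquad t'\ge2y',\qquad p\ge|t-t'| .
\end{equation}

\emph{Step 1: moving the root.} Suppose that $y\ge y'$ and $t+2p\le2y+y'$. Pick a child $z$ of $h$ and a child $z'$ of $h'$. Let $z$ buy an edge to $v'$, let $v'$ replace $h'$ by $z'$, let $h'$ replace $z'$ by $z$, and let every free child of $r$ replace $r$ by $z$. Let $R\le Np$ be the number of vertices among $r$ and its captive leaves. The distance costs drop by at least the following amounts:
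\begin{itemize}
\item for a free child of $r$, by $|T_h|+|T_{h'}|-N(t-y)-2R>0$;
\item for $v'$, by $|T_h|-(|T_{h'}|-2)>0$;
\item for $h'$, by $2|T_h|-N(t'-y')-R>0$, where we use $t'\le t+p$;
\item for $z$, by $3N(1-t)-2R$.
\end{itemize}
The last amount must be at most $\alpha$, so $\eta\le3t+2p-1$. With \eqref{eq:cc} we get
\[
W\le(53t-50t^2)+(20t'-50t'^2)-18p-11\le(35t-50t^2)+(38t'-50t'^2)-11<4 .
\]
By symmetry, we may therefore assume that
\begin{equation}\label{eq:block}
t+2p\ge2y+y'\ \text{ if }y\ge y',\qquad t'+2p\ge2y'+y\ \text{ if }y'\ge y .
\end{equation}

\emph{Step 2: flattening.} Name the branches so that $t+y\ge t'+y'$. Let $u_1\ge\dots\ge u_l$ be the $t$-values of the other inner children of $r$. They sum to $1-p-t-t'$. For $j\le l+1$, let $K_j$ consist of the children of $h$ and $h'$ and the leaves below the other inner children $j,\dots,l$. Apply Lemma~\ref{lem:eta} to $K_j$ with $\lambda=t-y$. This is allowed, since $v$ has $N\lambda$ children, none of them in $K_j$. For $j=l+1$ we get
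\begin{equation}\label{eq:both}
\eta\le p+t+y-2y' .
\end{equation}
In general, the leaf $\ell$ either has depth $2$ and $\sigma\le u_j$, or has depth $3$ and $\sigma\le t+y$. Put $\xi=\max\{0,2t+2y-1\}$. In both cases
\[
2u_j+\sum_{i<j}u_i\ge\varepsilon:=\eta+y+2y'-2p-t'-\xi .
\]
If $\varepsilon\ge0$, then \eqref{eq:squares} gives $40\sum_ju_j^2\ge10\varepsilon^2\ge4\varepsilon-0.4$. The bound $40\sum_ju_j^2\ge4\varepsilon-0.4$ is trivial for $\varepsilon<0$. Combining it with \eqref{eq:both} yields
\begin{equation}\label{eq:last}
W\le43y+18y'+7t+4t'-25p-40(y^2+y'^2+t^2+t'^2)+4\xi+0.4 .
\end{equation}

By \eqref{eq:cc} and \eqref{eq:block}, we may add to the right side the nonnegative quantity
\begin{align*}
&8.5(t+2p-2y-y')+8(p+t'-t)+9(t-2y)+1.5(t'-2y') &&\text{if }y\ge y',\\
&12.5(t'+2p-2y'-y)+6(t-2y)+13(y'-y) &&\text{if }y<y'.
\end{align*}
This cancels $p$. The linear coefficients of $(y,y',t,t')$ become $(8,\,6.5,\,16.5,\,13.5)$ and $(5.5,\,6,\,13,\,16.5)$, respectively. In both cases their squares sum to less than $561$. If $\xi=0$, it follows that $W\le561/160+0.4<4$. If $\xi>0$, the term $4\xi=8y+8t-4$ changes this bound by at most $(16\cdot24.5+128)/160-4<0$.
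\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\alpha<2$ the ratio is at most $4/3$. For $2\le\alpha\le4n/3$, Lemma~\ref{lem:general} and \eqref{eq:opt} give
\[
20\,C(s)-31\,\mathrm{OPT}\le9\alpha N-12N^2-30N+20\le20-18N<0 .
\]
For $\alpha>4n/3$ the graph is a tree by Theorem~\ref{thm:tree}, and Lemmas~\ref{lem:zero}--\ref{lem:twoB} establish \eqref{eq:goal}.

For the lower bound, take the strong equilibria of Theorem~\ref{thm:example}. Up to $o(U^2)$, their edges cost $53\cdot27U^2=1431U^2$, and by \eqref{eq:costs} their distance costs sum to
\[
(84+4\cdot103+4\cdot126+2\cdot107+16\cdot111)U^2=2990U^2 .
\]
The optimum is $27(53+54)U^2=2889U^2$, again up to $o(U^2)$. So the ratio tends to $4421/2889$ as $x\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have confined the worst strong price of anarchy of network creation games to an interval of length less than $0.02$. The following questions remain.
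\begin{itemize}
\item What is the exact value? We have no reason to believe that either of our constants is tight. In particular, Lemma~\ref{lem:flat} ignores deviations in which a deviating leaf ends up adjacent to several players of high degree.
\item Does Theorem~\ref{thm:tree} hold for all $\alpha>n$? Our proof uses the stronger assumption only to exclude cycles of length at most $6$.
\item How does the strong price of anarchy depend on $\alpha/n$? For $2\le\alpha=o(n)$, Lemma~\ref{lem:general} bounds it by $5/4+o(1)$. Does it tend to $1$ in this range?
\end{itemize}

\end{document}
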